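# A short proof that free-lunch learning is probable under synaptic drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In free-lunch learning (FLL), a network that relearns some forgotten associations also improves on the rest. The main theorem of Jupp and Stone (2008) bounds the probability that FLL fails under synaptic drift. A slightly sharper bound is obtained here from one rescaling and the one-sided Chebyshev inequality, without any matrix moments. Two other assertions in that theorem are false as printed, and counterexamples and corrected versions are given. The companion bound for synaptic fading is recovered with a smaller constant.

*Mathematics Subject Classification.* 92B20, 62H11, 60E15.
*Key words and phrases.* Cantelli's inequality, isotropy, random projection, spontaneous recovery.

## 1. Introduction

Someone who revises half the vocabulary of a long-neglected language may find that the other half starts to return unaided. This effect is known as *free-lunch learning* (FLL). It was observed in artificial networks by Hinton and Sejnowski (1986) and Hinton and Plaut (1987), and in human subjects by Stone *et al.* (2001). Harvey and Stone (1996) traced a related form of recovery to the high dimension of the weight space.

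For linear networks, Stone and Jupp (2007, 2008) found that FLL is likely when the weights drift at random and unlikely when they fade towards zero. Jupp and Stone (2008), referred to below as JS, weakened the distributional assumptions. Their main result, Theorem 3, concerns drift, and their Theorem 5 is its counterpart for fading. Their principal tool is a pair of trace formulae for the mean and variance of a quadratic form on the sphere. For the explicit bound in Theorem 3(ii), they appeal to an extension of §A.5.2 of Stone and Jupp (2007). I know of no other proof. I have not been able to consult that appendix, so comparisons below are with the methods displayed in JS.

This paper has two purposes:

(i) to give a short, self-contained proof of the bound in Theorem 3(ii) of JS, with its exact constants;

(ii) to correct the rest of that theorem, which cannot be proved as printed. The bound $4/n_2$ in part (i) is false, and the limit in part (ii) is stated under the wrong condition on $\gamma(n)$.

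The simplification comes from dividing the amount of FLL by the squared length of the relearning step. The quotient is a sum of uncorrelated scalar terms of mean 1, and the random subspace enters only through a ratio of two $\chi^2$ variables. Neither trace formulae nor integrals over a Grassmann manifold are needed.

Section 2 sets out the model. Section 3 treats drift, and Section 4 treats fading. The proofs are in the Appendix.

## 2. Free-lunch learning in linear networks

A linear network with weight vector $\mathbf w\in\mathbb R^n$ responds to an input $\mathbf x$ with $\mathbf w^T\mathbf x$. For $i=1,2$, a set of $n_i\ge1$ associations consists of an $n_i\times n$ matrix $\mathbf X_i$, whose rows are the inputs, and a vector $\mathbf d_i$ of target outputs. Let $\mathbf\Pi$ be the orthogonal projection onto the row space of $\mathbf X_2$. (In JS this is $\mathbf Z_2^T\mathbf Z_2$.) The network passes through three states:

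(i) after learning, its weight vector $\mathbf w_0$ satisfies $\mathbf X_i\mathbf w_0=\mathbf d_i$ for $i=1,2$;

(ii) after forgetting, the weight vector is $\mathbf w_1=\mathbf w_0+\mathbf v$;

(iii) after relearning the second set, it is $\mathbf w_2=\mathbf w_1-\mathbf\Pi\mathbf v$, the solution of $\mathbf X_2\mathbf w=\mathbf d_2$ nearest to $\mathbf w_1$.

Put $\mathbf p=\mathbf\Pi\mathbf v$ and $\mathbf q=\mathbf v-\mathbf p$. Relearning lowers the squared error on the first set by

$$
\delta=\|\mathbf X_1\mathbf v\|^2-\|\mathbf X_1\mathbf q\|^2
=\|\mathbf X_1\mathbf p\|^2+2(\mathbf X_1\mathbf p)^T\mathbf X_1\mathbf q. \tag{2.1}
$$

This is the quantity in (2.1) of JS, and FLL is the event $\delta>0$.

As in JS, the associations and $\mathbf v$ are random, and it is assumed throughout that

(A1) $n_1+n_2\le n$,

(A2) $(\mathbf X_1,\mathbf d_1)$ and $(\mathbf X_2,\mathbf d_2)$ have Lebesgue densities.

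In particular, $\mathbf\Pi$ has rank $n_2$ almost surely. A random vector is *isotropic* if its distribution is invariant under all orthogonal maps. The projection $\mathbf\Pi$ is *uniform* if $\mathbf U\mathbf\Pi\mathbf U^T$ is distributed as $\mathbf\Pi$ for every orthogonal $n\times n$ matrix $\mathbf U$.

## 3. Synaptic drift

In this section $\mathbf v\ne\mathbf 0$ almost surely. This is tacit in JS, since $\delta=0$ when nothing is forgotten. When the rows of $\mathbf X_1$ are copies of a vector $\mathbf x$ with $\mathrm E[\|\mathbf x\|^4]<\infty$, put

$$
\gamma(n)=\frac{\operatorname{var}(\|\mathbf x\|^2)}{\mathrm E[\|\mathbf x\|^2]^2},
\qquad
\kappa=\frac{n\,(1+\gamma(n))}{n+2}.
$$

Then $\kappa\ge n/(n+2)\ge 1/2$.

**Theorem 1.** *Suppose that $\mathbf X_1$, $\mathbf\Pi$ and $\mathbf v$ are independent, that $\mathbf\Pi$ is uniform, and that the rows of $\mathbf X_1$ are independent copies of an isotropic vector $\mathbf x$ with $\gamma(n)$ finite. Then*

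$$
P(\delta\le0)\le\frac1{n_1}\left\{3\kappa-1+\frac{4\kappa(n-n_2)}{n_2+4\kappa-2}\right\}. \tag{3.1}
$$

*Consequently*

$$
P(\delta\le0)\le\frac{a_0+a_1\gamma(n)}{n_1n_2(n+2)^2}, \tag{3.2}
$$

*where*

$$
a_0=2(2n^3-n^2n_2+3n^2-2nn_2-2n_2),\qquad a_1=n^2(4n-n_2+6).
$$

*If $n_1/n$ and $n_2/n$ are bounded away from zero and $\gamma(n)/n\to0$, then $P(\delta>0)\to1$ as $n\to\infty$.*

Inequality (3.2) is the bound in Theorem 3(ii) of JS. For the limit, JS ask instead that $\gamma(n)/n$ be bounded away from zero. This is presumably a misprint, and Theorem 3(ii) below shows that it does not suffice.

Theorem 3(i) of JS asserts that $P(\delta<0)\le4/n_2$ whenever $\mathbf v$ is conditionally isotropic. The assertion becomes true when $n_2$ is replaced by an effective dimension. Since $\delta=0$ if $\mathbf X_1\mathbf\Pi=\mathbf 0$, only the other case needs attention.

**Theorem 2.** *Suppose that $\mathbf v$ is isotropic given $(\mathbf X_1,\mathbf\Pi)$, and put $\mathbf A=\mathbf X_1^T\mathbf X_1$. On the event $\mathbf X_1\mathbf\Pi\ne\mathbf 0$,*

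$$
P(\delta<0\mid\mathbf X_1,\mathbf\Pi)\le\min\left\{\frac12,\frac4\nu\right\},
\qquad
\nu=\frac{[\operatorname{tr}(\mathbf\Pi\mathbf A\mathbf\Pi)]^2}{\operatorname{tr}(\mathbf\Pi\mathbf A^2\mathbf\Pi)}.
$$

The bound $1/2$ corresponds to the median result in Theorem 1 of JS, and the bound $4/\nu$ is their (A.4). To reach $4/n_2$ they use $\nu\ge n_2$, but the Cauchy–Schwarz inequality gives $\nu\le n_2$. The step cannot be repaired.

**Theorem 3.** (i) *For all $n,n_1,n_2$ satisfying (A1), the supremum of $P(\delta<0)$ over models in which $\mathbf v$ is isotropic and independent of the associations is $1/2$. Hence the bound $4/n_2$ fails whenever $n_2\ge9$.*

(ii) *There are models satisfying the distributional hypotheses of Theorem 1, with $n_1=n_2=n/2$ and $\gamma(n)/n\to1$, for which $\liminf P(\delta<0)>0$.*

Thus isotropic drift alone does not make FLL highly probable. FLL does become highly probable when both sets of associations are large and the inputs are isotropic with lengths that are not too variable.

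## 4. Synaptic fading

In the fading model of Stone and Jupp (2008), $\mathbf w_1=r\mathbf w_0$ for a random scalar $r$.

**Theorem 4.** *Suppose that $n_1\ge3$ and that*

(a) *$\mathbf X_1,\mathbf d_1,\mathbf X_2,\mathbf d_2$ are independent,*

(b) *$\mathbf d_1$ and $\mathbf d_2$ are isotropic,*

(c) *the rows $\mathbf x_i$ of $\mathbf X_1$ are independent copies of an isotropic vector $\mathbf x$,*

(d) *every row of $\mathbf X_2$ is distributed as a vector $\tilde{\mathbf x}$.*

*For a fixed unit vector $\mathbf u$, put $t_i=\mathbf x_i^T\mathbf u/\mathrm E[\|\mathbf x\|^2]^{1/2}$ and $K=\mathrm E[(t_1^2+t_2^2+t_3^2)^{-1}]$. Then, whenever the expectations on the right are finite,*

$$
P(\delta>0)\le
\frac{6K\,\mathrm E[\|\mathbf d_1\|^2]\,\mathrm E[\|\tilde{\mathbf x}\|^2]\,\mathrm E[\|\mathbf d_2\|^{-2}]}{n_1^2\,\mathrm E[\|\mathbf x\|^2]}. \tag{4.1}
$$

This implies Theorem 5 of JS, which has $12/\{n_1(n_1-3)\}$ in place of $6/n_1^2$. The proof follows their outline, with symmetry saving a factor of 2 and exchangeability replacing their division of the rows into blocks.

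If all entries are independent $N(0,\sigma^2)$ and $n_2\ge3$, then $K=n$ and (4.1) becomes $P(\delta>0)\le 6n/\{n_1(n_2-2)\}$. (The Corollary in JS has $n_2$ in its numerator, where this substitution gives $n$.) Thus, in large networks with normal data and with $n_1,n_2$ proportional to $n$, fading makes FLL rare.

## Appendix: Proofs of theorems

Two classical facts are needed for Theorem 1. The first is Cantelli's one-sided form of Chebyshev's inequality: if $S$ has positive mean and finite variance then

$$
P(S\le0)\le\frac{\operatorname{var}(S)}{\operatorname{var}(S)+\mathrm E[S]^2}. \tag{A.1}
$$

It follows from $\mathrm E[S]^2\le\mathrm E[S\,1_{\{S>0\}}]^2\le\mathrm E[S^2]\,P(S>0)$.

The second is that, if $\mathbf x$ is isotropic with $\mathrm E[\|\mathbf x\|^2]=n$, then its components $\xi,\eta$ along any two orthonormal vectors satisfy

$$
\mathrm E[\xi^2]=1,\quad
\mathrm E[\xi^4]=3\kappa,\quad
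\mathrm E[\xi^2\eta^2]=\kappa,\quad
\mathrm E[\xi\eta]=\mathrm E[\xi^3\eta]=0. \tag{A.2}
$$

Indeed, both $\mathbf x$ and a standard normal vector consist of a uniform direction multiplied by an independent length. So their second moments agree, and their fourth moments differ by the factor $\mathrm E[\|\mathbf x\|^4]/\{n(n+2)\}=\kappa$.

**Proof of Theorem 1.** Put $m=n-n_2$, so that $m\ge n_1$. If $n_2\le2$ then the right side of (3.1) is at least $m/n_1\ge1$. So, in proving (3.1), take $n_2\ge3$. Scaling $\mathbf X_1$ does not change the sign of (2.1), so take also $\mathrm E[\|\mathbf x\|^2]=n$.

Let $\tau=\|\mathbf q\|/\|\mathbf p\|$. Since $\mathbf\Pi$ is uniform and independent of $\mathbf v$, the conditional distribution of $\tau$ is the same for every $\mathbf v\neq\mathbf 0$. It can therefore be found by taking $\mathbf v$ standard normal. (This exchange of a random subspace for a random vector is standard; see, e.g., Dasgupta and Gupta, 2003.) In that case $\|\mathbf q\|^2$ and $\|\mathbf p\|^2$ are independent $\chi^2_m$ and $\chi^2_{n_2}$ variables. Hence $0<\tau<\infty$ almost surely, and $\mathrm E[\tau^2]=m/(n_2-2)$.

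Let $\xi_i$ and $\eta_i$ be the components of the $i$th row of $\mathbf X_1$ along the orthonormal vectors $\mathbf p/\|\mathbf p\|$ and $\mathbf q/\|\mathbf q\|$. By (2.1),

$$
S:=\frac{\delta}{\|\mathbf p\|^2}=\sum_{i=1}^{n_1}\left(\xi_i^2+2\tau\xi_i\eta_i\right). \tag{A.3}
$$

Given $(\mathbf\Pi,\mathbf v)$, the summands are independent, and by (A.2) each has mean $1$ and variance $3\kappa-1+4\kappa\tau^2$. Because the conditional mean is constant,

$$
\mathrm E[S]=n_1,\qquad \operatorname{var}(S)=n_1(b+c),
\qquad\text{where } b=3\kappa-1,\quad c=\frac{4\kappa m}{n_2-2}.
$$

Now (A.1) gives

$$
P(\delta\le0)\le\frac{b+c}{n_1+b+c}
\le\frac b{n_1}+\frac c{n_1+c}
=\frac{3\kappa-1}{n_1}+\frac{4\kappa m}{n_1(n_2-2)+4\kappa m}.
$$

Using $m\ge n_1$ in the last denominator yields (3.1).

The remaining statements are arithmetic. The identities $a_0=a_1-n_2(n+2)^2$ and $a_1=n\{3n_2(n+2)+m(4n+6)\}$ show that the right side of (3.2) equals

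$$
\frac1{n_1}\left\{3\kappa-1+\frac{4\kappa m}{n_2+n_2/(2n+3)}\right\}.
$$

For $n\ge3$ this exceeds the right side of (3.1), because

$$
4\kappa-2\ge\frac{2n-4}{n+2}\ge\frac{n-1}{n+2}>\frac{n_2}{2n+3}.
$$

For $n=2$ it is at least $a_0/16=9/4$. This proves (3.2). Finally, the right side of (3.1) is at most $4n(1+\gamma(n))/(n_1n_2)$, which gives the limit. □

*Remark.* The choice of divisor in (A.3) matters. Dividing by $\|\mathbf v\|^2$ instead leaves the common random factor $s=\|\mathbf p\|^2/\|\mathbf v\|^2$ in every summand, so that the summands are positively correlated. From $\mathrm E[s]=n_2/n$ and $\mathrm E[s^2]=n_2(n_2+2)/\{n(n+2)\}$, the Chebyshev bound $\operatorname{var}(sS)/\mathrm E[sS]^2$ is the right side of (3.2) plus

$$
\frac{2(n_1-1)(n-n_2)}{n_1n_2(n+2)}.
$$

That direct calculation therefore falls short of (3.2).

**Proof of Theorem 2.** Condition on $(\mathbf X_1,\mathbf\Pi)$. The sign of $\delta$ depends only on the direction of $\mathbf v$, so take $\mathbf v$ standard normal. Then $\mathbf p$ and $\mathbf q$ are independent, and $\delta=\mathbf p^T\mathbf A\mathbf p+2\mathbf p^T\mathbf A\mathbf q$. The first term is non-negative and the second is symmetric about zero, which gives the bound $1/2$.

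The two terms are uncorrelated. So $\delta$ has mean $\operatorname{tr}(\mathbf\Pi\mathbf A\mathbf\Pi)>0$ and variance

$$
2\operatorname{tr}(\mathbf\Pi\mathbf A\mathbf\Pi\mathbf A\mathbf\Pi)
+4\operatorname{tr}(\mathbf\Pi\mathbf A(\mathbf I_n-\mathbf\Pi)\mathbf A\mathbf\Pi)
\le4\operatorname{tr}(\mathbf\Pi\mathbf A^2\mathbf\Pi).
$$

Chebyshev's inequality gives the bound $4/\nu$. □

**Proof of Theorem 3.** Let $\mathbf X_2$, $\mathbf d_1$, $\mathbf d_2$, $\mathbf v$ and an $n_1\times n$ matrix $\mathbf G$ have jointly independent standard normal entries. In both constructions below, $(\mathbf X_1,\mathbf d_1,\mathbf X_2,\mathbf d_2)$ has a joint density, so (A2) holds and $\mathbf w_0$ exists.

(i). The upper bound $1/2$ comes from Theorem 2. For $\varepsilon>0$, take $\mathbf X_1=\mathbf G(\mathbf I_n-\mathbf\Pi+\varepsilon\mathbf\Pi)$. Then

$$
\delta/\varepsilon=\varepsilon\|\mathbf G\mathbf p\|^2+2(\mathbf G\mathbf p)^T\mathbf G\mathbf q.
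$$

Given $(\mathbf\Pi,\mathbf v)$, the vectors $\mathbf G\mathbf p$ and $\mathbf G\mathbf q$ are independent, centred and non-degenerate normal. The last term is therefore symmetric and almost surely non-zero. Hence $P(\delta<0)\to1/2$ as $\varepsilon\to0$.

(ii). Let $n$ be even and $n_1=n_2=n/2$. Form $\mathbf X_1$ by multiplying the $i$th row of $\mathbf G$ by $\rho_i$. Here the $\rho_i$ are independent of each other and of everything else, with $\rho_i=1$ with probability $1/n$ and $\rho_i=1/n$ otherwise. Then

$$
1+\gamma(n)=\frac{n+2}{n}\,\frac{\mathrm E[\rho_1^4]}{\mathrm E[\rho_1^2]^2}\sim n.
$$

As in (A.3), $\delta$ has the sign of $\sum_i\rho_i^2(\alpha_i^2+2\tau\alpha_i\beta_i)$, where the $\alpha_i,\beta_i$ are independent standard normal variables, independent of $\tau$ and the $\rho_i$. Also $\tau\to1$ in probability.

The probability that exactly one $\rho_i$ equals 1 tends to $e^{-1/2}/2$. Given this event, the sum of the other terms has absolute value at most $n^{-2}(1+\tau)\sum_i(\alpha_i^2+\beta_i^2)$, which tends to zero in probability. Therefore

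$$
\liminf_{n\to\infty}P(\delta<0)\ge\tfrac12e^{-1/2}\,P(\alpha_1^2+2\alpha_1\beta_1<0)>0. \qquad\square
$$

**Proof of Theorem 4.** Put $\mathbf a=\mathbf\Pi\mathbf w_0=\mathbf X_2^T(\mathbf X_2\mathbf X_2^T)^{-1}\mathbf d_2$ and $\mathbf y=\mathbf X_1\mathbf a$. Then $\mathbf y$ is almost surely non-zero and is independent of $\mathbf d_1$. Since $\mathbf v=(r-1)\mathbf w_0$, (2.1) gives

$$
\delta=(1-r)^2\left(2\mathbf d_1^T\mathbf y-\|\mathbf y\|^2\right).
$$

So $\delta>0$ forces the symmetric variable $T=2\mathbf d_1^T\mathbf y/\|\mathbf y\|^2$ to exceed 1. Let $R=\sum_{i=1}^{n_1}t_i^2$. By (a) and (c), $\|\mathbf y\|^2/\|\mathbf a\|^2$ is independent of $\mathbf a$ and is distributed as $\mathrm E[\|\mathbf x\|^2]R$. Using also the isotropy of $\mathbf d_1$,

$$
P(\delta>0)\le\tfrac12\mathrm E[T^2]
=\frac{2\,\mathrm E[\|\mathbf d_1\|^2]\,\mathrm E[R^{-1}]\,\mathrm E[\|\mathbf a\|^{-2}]}{n_1\,\mathrm E[\|\mathbf x\|^2]}. \tag{A.4}
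$$

Exchangeability gives $\mathrm E[t_1^2+t_2^2+t_3^2\mid R]=3R/n_1$, so $\mathrm E[R^{-1}]\le3K/n_1$ by Jensen's inequality. Also $\|\mathbf d_2\|^2=\mathbf d_2^T\mathbf X_2\mathbf a\le\|\mathbf X_2^T\mathbf d_2\|\,\|\mathbf a\|$. Averaging over the direction of $\mathbf d_2$ and using (d) gives

$$
\mathrm E[\|\mathbf a\|^{-2}]
\le\mathrm E\left[\frac{\|\mathbf X_2^T\mathbf d_2\|^2}{\|\mathbf d_2\|^4}\right]
=\mathrm E[\|\tilde{\mathbf x}\|^2]\,\mathrm E[\|\mathbf d_2\|^{-2}].
$$

Substituting these two bounds in (A.4) proves (4.1). □
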